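# MEDIANS, MATRIX CUTS, AND THE ODD HOLE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lovász and Schrijver proved that, for a graph without isolated nodes, one application of their linear operator $N$ to the fractional stable set polytope adds exactly the odd hole constraints. A short, self-contained proof of this theorem is given. The required matrix is written down explicitly: each entry comes from the median of three numbers, of which two are given by shortest walks and the third by the product $x_ix_k$. No duality theorem or elimination of variables is used.

The same matrix is shown to be, entry by entry, the lifting nearest to $xx^T$, and to satisfy the triangle inequalities.

**Key words.** stable set polytope, lift-and-project, odd hole, median, t-perfect graph

**AMS subject classifications.** 90C10, 90C27, 05C69

## 0. Introduction

A polytope with exponentially many facets can sometimes be obtained by projecting one with few. Lovász and Schrijver [9] gave a general way to look for such representations in 0–1 programming. A vector $x$ is lifted to a symmetric matrix whose entries stand for the products $x_ix_k$, linear constraints are imposed on this matrix, and the vectors that cannot be lifted are cut off.

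Their principal application is to stable sets, where they determine the effect of one step exactly. For a graph without isolated nodes, a fractional stable set can be lifted if and only if it satisfies the odd hole constraints [9, Theorem 2.3]. No result of [9] is labelled as the main theorem; we take this one as such, and prove it in full. The general properties of the operator (convergence in $n$ steps, polynomial time separation) and the inequalities produced by its semidefinite version already have short proofs, and we claim no improvement of those.

The difficulty is to show that a lifting exists. We know of two earlier ways to do this.

—*Duality.* The proof in [9] treats the entries of the matrix as unknowns attached to an auxiliary graph on pairs of nodes. A solvability criterion, quoted there without proof, leaves four types of obstructing walks in that graph. These are excluded by counting arguments and an Eulerian decomposition, with two of the types left to the reader.

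—*Extension of metrics.* A second proof can be assembled from the correspondence between stable sets and cuts; see Padberg [11], Laurent, Poljak, and Rendl [8], and the account of Giandomenico and Letchford [4]. One adds a node adjacent to all others, turns $x$ into an edge weighting, and verifies the cycle inequalities for every circuit and every odd subset of its edges. A projection theorem of Barahona [1] then extends the weighting to all pairs of nodes so that the triangle inequalities hold, and these imply the conditions on a lifting. Here the existence of the matrix rests on the projection theorem.

We replace the existence argument by a formula, equation (5) below, and check three conditions on it directly.

The ingredients are known. Shortest walks, with the slacks of the edge constraints as lengths, are the standard tool for separating the odd hole constraints (Grötschel, Lovász, and Schrijver [6]). Yannakakis [12] used even and odd walks to obtain a different projection representation of these constraints; see also the remark after Corollary 2.5 in [9], and de Vries and Perscheid [2]. Bounding an unknown function by distances is the idea of McShane's extension theorem [10]. Goemans and Tunçel [5] point out that the matrix of products fails to be a lifting only on its diagonal, and construct liftings by correcting it. Finally, medians preserve linear inequalities in two variables; see, e.g., Kimura and Suzuki [7, Proposition 3.2]. What we have not found in the literature is the combination of these ideas into a formula for the lifting. None of the results just cited is assumed below.

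In § 1 we define the relaxation and rewrite its constraints. Section 2 proves the theorem. Section 3, which the proof does not need, gives two further properties of the matrix.

## 1. Matrix cuts for stable sets

**1.a. The relaxation $N(G)$.** As in [9], $G=(V,E)$ is throughout a finite simple graph without isolated nodes. The polytope $\mathrm{FRAC}(G)\subseteq[0,1]^V$ is defined by the *nonnegativity* and *edge constraints*

$$x_i\ge 0\quad(i\in V),\qquad x_i+x_j\le 1\quad(ij\in E).\tag{1}$$

The convex hull of its 0–1 points is the stable set polytope $\mathrm{STAB}(G)$. The *odd hole constraints* are

$$\sum_{i\in C}x_i\le \frac{|C|-1}{2},\tag{2}$$

where $C$ ranges over the chordless odd circuits of $G$, triangles included.

Let $\mathrm{FR}(G)\subseteq\mathbb R^{V\cup\{0\}}$ be the cone given by $z_i\ge0$ for $i\in V$ and $z_i+z_j\le z_0$ for $ij\in E$. Write $e_k$ for the $k$th unit vector. A *lifting* of $x\in\mathbb R^V$ is a symmetric matrix $Y=(y_{ik})$, indexed by $V\cup\{0\}$, such that $y_{00}=1$ and, for all $k\in V$,

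$$y_{0k}=y_{kk}=x_k,\qquad Ye_k\in \mathrm{FR}(G),\qquad Y(e_0-e_k)\in\mathrm{FR}(G).\tag{3}$$

The relaxation $N(G)$ of [9] is the set of vectors that have a lifting. Adding the two vectors in (3) shows that $N(G)\subseteq\mathrm{FRAC}(G)$. We may therefore fix a vector $x\in\mathrm{FRAC}(G)$ from now on.

**1.b. A change of variables.** The *slack* of an edge $ij$ is

$$s_{ij}=1-x_i-x_j\ge0.$$

The slack $s(W)$ of a walk $W$ is the sum of the slacks of its edges, counted with multiplicity. A walk is *even* or *odd* according to its number of edges, which may be zero.

We use the usual passage from products to cut variables (see Deza and Laurent [3]):

$$d_{ik}=x_i+x_k-2y_{ik}\qquad(i,k\in V).\tag{4}$$

One may think of $d_{ik}$ as the probability that a random stable set contains exactly one of $i$ and $k$.

**LEMMA 1.1.** *Let $Y$ be symmetric, with $y_{00}=1$ and $y_{0k}=x_k$ for all $k\in V$. Then $Y$ is a lifting of $x$ if and only if*

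(i) $d_{kk}=0$ *for all* $k\in V$;

(ii) $d_{ik}\le x_i+x_k$ *for all* $i,k\in V$;

(iii) $|d_{ik}+d_{jk}-1|\le s_{ij}$ *for all* $ij\in E$ *and* $k\in V$.

*Proof.* Condition (i) says that $y_{kk}=x_k$, and (ii) that $y_{ik}\ge0$. Condition (iii) says that

$$0\le x_k-y_{ik}-y_{jk}\le s_{ij},$$

and these two inequalities are the edge constraints for $Ye_k$ and $Y(e_0-e_k)$. The only other requirement in (3) is $y_{ik}\le x_i$. It follows from the rest: if $l$ is a neighbor of $k$, then $y_{ik}\le y_{ki}+y_{li}\le x_i$. □

Inequalities of the form (iii) extend from edges to walks.

**LEMMA 1.2.** *Suppose that $z\in\mathbb R^V$ satisfies $|z_u+z_v-1|\le s_{uv}$ for every edge $uv$, as $z=x$ does. Let $W$ be a walk from $i$ to $j$. Then $|z_i+z_j-1|\le s(W)$ if $W$ is odd, and $|z_i-z_j|\le s(W)$ if $W$ is even.*

*Proof.* Add the numbers $z_u+z_v-1$ along $W$ with alternating signs. The sum is $z_i+z_j-1$ in the odd case and $z_i-z_j$ in the even case. □

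## 2. The odd hole constraints

**2.a. Closed walks.** We first put (2) into a well-known equivalent form.

**LEMMA 2.1.** *A vector $x\in\mathrm{FRAC}(G)$ satisfies* (2) *if and only if every closed odd walk has slack at least $1$.*

*Proof.* A circuit $C$ has slack $|C|-2\sum_{i\in C}x_i$, so its constraint (2) reads $s(C)\ge1$. This gives the "if" part.

Conversely, suppose that some closed odd walk has slack less than 1, and choose one with fewest edges. It is a circuit, since at a repeated node it would split into two closed walks, one of them odd. If it had a chord $ij$, we could replace its odd arc between $i$ and $j$ by this chord. That would reduce the number of edges and, by Lemma 1.2 with $z=x$, would not increase the slack. So the circuit is chordless, and violates (2). □

**2.b. The median construction.** Let $\operatorname{med}(\alpha,\beta,\gamma)$ denote the middle one of three real numbers. The median is nondecreasing in each argument and commutes with adding a constant to all three. Hence *if each argument changes by at most $\varepsilon$, so does the median.*

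**THEOREM 2.2** (Lovász and Schrijver). *Let $G$ be a graph without isolated nodes. A vector $x$ belongs to $N(G)$ if and only if it satisfies* (1) *and* (2).

*Proof.* (Necessity) Let $x$ have a lifting. We have seen that (1) holds. Let $W$ be a closed odd walk starting at $k$. By (iii), Lemma 1.2 applies to $z_i=d_{ik}$, and gives $s(W)\ge|2d_{kk}-1|=1$. So (2) holds by Lemma 2.1.

(Sufficiency) Let $x$ satisfy (1) and (2). For $i,k\in V$, put

$$
\begin{aligned}
a_{ik}&=\min\bigl(\{1\}\cup\{s(W): W\text{ is an even walk from } i\text{ to }k\}\bigr),\\
b_{ik}&=\min\bigl(\{1\}\cup\{s(W): W\text{ is an odd walk from } i\text{ to }k\}\bigr),\\
p_{ik}&=x_i+x_k-2x_ix_k,
\end{aligned}
$$

and define

$$\boxed{\,d_{ik}=\operatorname{med}\,(a_{ik},\ 1-b_{ik},\ p_{ik}).\,}\tag{5}$$

This is symmetric in $i$ and $k$. We check the conditions of Lemma 1.1.

(i) We have $a_{kk}=0$, and $b_{kk}=1$ by Lemma 2.1. So for $i=k$, two of the arguments in (5) are zero.

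(ii) Lemma 1.2 with $z=x$ gives $1-b_{ik}\le x_i+x_k$, and clearly $p_{ik}\le x_i+x_k$. So two of the arguments in (5) are at most $x_i+x_k$.

(iii) Let $ij\in E$, and compare (5) term by term with

$$1-d_{jk}=\operatorname{med}\,(b_{jk},\ 1-a_{jk},\ 1-p_{jk}).$$

Prefixing the edge $ij$ to a walk changes its parity and adds $s_{ij}$ to its slack. Hence $a_{ik}\le b_{jk}+s_{ij}$ and $b_{jk}\le a_{ik}+s_{ij}$; the truncation at 1 preserves both inequalities. So the first arguments differ by at most $s_{ij}$. Exchanging $i$ and $j$ gives the same for the second arguments. For the third,

$$|p_{ik}+p_{jk}-1|=|2x_k-1|\,s_{ij}\le s_{ij}.$$

Therefore the medians $d_{ik}$ and $1-d_{jk}$ differ by at most $s_{ij}$.

Thus $y_{ik}=\frac12(x_i+x_k-d_{ik})$, together with $y_{00}=1$ and $y_{0k}=y_{k0}=x_k$, is a lifting of $x$. □

A graph is *t-perfect* if (1) and (2) describe $\mathrm{STAB}(G)$. We recover the projection representation obtained in [9].

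**COROLLARY 2.3.** *For a t-perfect graph $G$ without isolated nodes, $\mathrm{STAB}(G)$ is a projection of a polytope with at most $2|V|(|V|+|E|)$ facets.*

*Proof.* The set of all liftings is bounded, and is defined by linear equations and the $2|V|(|V|+|E|)$ inequalities in (3). Its projection is $N(G)$, which equals $\mathrm{STAB}(G)$ by Theorem 2.2. □

## 3. Properties of the median lifting

In this section $x$ satisfies (1) and (2), the numbers $d_{ik}$ are given by (5), and $Y$ is the corresponding lifting.

**3.a. The nearest lifting.** The next statement explains the formula. The walks confine each entry of a lifting to an interval, and (5) moves $x_ix_k$ just far enough to reach that interval.

**PROPOSITION 3.1.** *For every lifting $Y'$ of $x$ and all $i,k\in V$,*

$$|y_{ik}-x_ix_k|\le|y'_{ik}-x_ix_k|.$$

*Proof.* Let $d'$ correspond to $Y'$ under (4). Since $G$ has no isolated nodes, (3) gives $0\le y'_{ik}\le\min(x_i,x_k)$ and $x_i-y'_{ik}\le1-x_k$. Hence $0\le d'_{ik}\le1$. Applying Lemma 1.2 to the $k$th column of $d'$, and using $d'_{kk}=0$, we obtain

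$$1-b_{ik}\le d'_{ik}\le a_{ik}.\tag{6}$$

By (5), $d_{ik}$ is the point of this interval nearest to $p_{ik}$. It remains to note that $d_{ik}-p_{ik}=2(x_ix_k-y_{ik})$, and likewise for $d'$. □

**3.b. Triangle inequalities.** The proof by extension of metrics yields a lifting that also satisfies the triangle inequalities. Formula (5) gives this additional conclusion as well.

**PROPOSITION 3.2.** *For all distinct $i,j,k\in V$,*

$$d_{ij}\le d_{ik}+d_{jk}\qquad\text{and}\qquad d_{ij}+d_{ik}+d_{jk}\le2.$$

*Proof.* There are four such linear inequalities on a given triple. Whichever of its pairs is called $ij$, they can be written as

$$|d_{ik}-d_{jk}|\le d_{ij}\le1-|d_{ik}+d_{jk}-1|.\tag{7}$$

They hold for $p$. Indeed, $p_{ij}$ is the probability that independent 0–1 variables with means $x_i$ and $x_j$ differ, and among three such variables either no pair or exactly two pairs differ.

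Suppose that one of the four fails for $d$. In passing from $p$ to $d$, at least one of its three variables has then moved toward violating it. Name the nodes so that this variable is $d_{ij}$. Recall from (6) that $1-b_{ij}\le a_{ij}$.

If the inequality is a lower bound on $d_{ij}$, then $d_{ij}<p_{ij}\le 1$, and so $d_{ij}=a_{ij}<1$. Thus $d_{ij}$ is the slack of an even walk from $i$ to $j$. Lemma 1.2, applied to the $k$th column of $d$, gives the left side of (7), a contradiction.

If it is an upper bound, then $d_{ij}>p_{ij}\ge0$, and so $1-d_{ij}=b_{ij}<1$. Thus $1-d_{ij}$ is the slack of an odd walk from $i$ to $j$. Now Lemma 1.2 gives the right side of (7), again a contradiction. □
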